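# The sharp order of the uniform error of weighted basis pursuit dequantization for undithered Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case error of weighted Basis Pursuit Dequantization ($\omega$-BPDQ$_p$) when the matrix is standard Gaussian and the noise is the actual distortion of an undithered mid-riser quantizer of bin width $\alpha$. The signals have at most $u$ nonzero entries outside a prior support of size $t$, where $u\ge6$ and $t,u\le N/2$. Their norms lie in $[r\alpha,R\alpha]$, where $1\le r\le R/2$. Put $s=t+u$, $d=t+u\log(eN/u)$ and $D_p=d+s\log(R\min\{p,m/s\})$. Suppose that $d$ and $m/d$ exceed an absolute constant, that the weight is small enough, and that the constraint radius is the smallest one keeping all these signals feasible. Then for each $p\in[2,\infty]$, with probability at least $0.8$, the error has order
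$$
\alpha\min\Big\{\frac{D_\infty}{m}+\frac1p\Big(\frac{pD_p}{m}\Big)^{1/4}+\frac{e^{-\pi^2r^2}}{p},\ \frac1{\sqrt{\min\{p,\log(m/d)\}}}\Big\}.
$$
No decoder improves on the order at $p=\infty$, including its logarithmic factors. For $R=2r$ we construct a matrix with dependent rows for which the error at $p=\infty$ is $O(\alpha d/m)$.

## I. Introduction

Compressive sensing recovers a structured vector $x\in\mathbb R^N$ from measurements $y=\Phi x+n\in\mathbb R^m$. A digital device rounds its measurements, and the mid-riser quantizer of bin width $\alpha$ gives
$$
y=Q_\alpha[\Phi x]=\Phi x+n(x),\qquad (Q_\alpha[v])_i=\alpha\lfloor v_i/\alpha\rfloor+\alpha/2 .
$$

An estimate $\widetilde T\subset[N]$ of the support is often available [2], [3]. Let $\omega_j=\theta\in(0,1]$ on $\widetilde T$ and $\omega_j=1$ elsewhere. Liu and Liang [1] combined these weights with the decoder of Jacques, Hammond and Fadili [4] in the $\omega$-BPDQ$_p$ model
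$$
\min_{z\in\mathbb R^N}\|z\|_{\omega,1}:=\sum_j\omega_j|z_j|\quad\text{subject to}\quad\|\Phi z-y\|_p\le\epsilon. \tag{1}
$$
Their guarantee is uniform: one Gaussian matrix serves all signals. For quantized measurements of sparse signals it gives an error $O(\alpha)$ [1, Theorem II.6 and Proposition II.7], as does the unweighted result in [5]. This bound does not improve with $p$ or $m$.

The $\ell_p$ constraint is motivated in [1] and [4] by treating the entries of $n(x)$ as uniform random variables. But $n(x)$ is a function of $x$, and a uniform guarantee must also cover the signals whose distortion is least typical. We determine how far the bound $O(\alpha)$ can be improved when those signals are included.

Several decay estimates are known.

* Under the uniform noise model, [4] obtains $O(\alpha/\sqrt p)$ from about $(s\log(N/s))^{p/2}$ measurements. Decay close to $1/m$ for a fixed signal with independent uniform noise is studied in [6] and [7].
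* With a random dither, consistent basis pursuit has uniform error $O(m^{-1/4})$ [8], although the experiments there suggest $1/m$. Another convex program attains $m^{-1/3}$ up to logarithms [9].
* Again with dither, two consistent *sparse* vectors are at distance $O(s/m)$ up to logarithms [10], and a nonconvex projected gradient method attains this rate [11].
* Counting quantization cells gives lower bounds of order $s/m$ [11], [12].

In Section II we obtain matching upper and lower bounds for (1), without dither and for every $p\in[2,\infty]$ (see Theorem II.2). They hold for Gaussian matrices and signals of norm at least $\alpha$, under the size conditions (H) and the weight condition (W) below. The case $p=\infty$ is optimal among all decoders (see Theorem II.3), and its bound is stable for compressible signals (see Theorem II.4). The main tool for the lower bounds is Lemma II.10. It shows that a biased pattern of distortions is realized by some sparse signal whenever the bias is small compared with the entropy of the signal class. In Section III we show that independent Gaussian rows are not optimal when the signal norm is known within a factor of two.

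The proofs use the small ball method [13], the Fourier expansion of quantization error [14] and Spencer's pigeonhole argument [15]. The role of measurements near a bin boundary is familiar from [6], [7] and [10]. Lemma II.10 is a second moment argument of the kind used for symmetric perceptrons [16].

We use the following notation. The rows of $\Phi$ are $a_1,\dots,a_m$, and $g$ is a standard normal variable. For real $v$, $\{v\}$ is the fractional part and $\|v\|_{\mathbb T}$ is the distance to $\mathbb Z$. For a $1$-periodic function $f$, $\|f\|_1=\int_0^1|f|$. The Gaussian width of a set $H$ is $w(H)$. The letters $c,C$ denote positive absolute constants, and unnumbered ones may change from line to line.

## II. $\omega$-BPDQ$_p$ and Its Uniform Reconstruction Error

In this section $\Phi$ has independent $\mathcal N(0,1)$ entries. We state the results first, and then prove the upper and the lower bounds.

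### A. The sharp order

Let $t=|\widetilde T|$, $s=t+u$, and
$$
\Sigma_u=\{x:|\operatorname{supp}x\setminus\widetilde T|\le u\},\qquad
\mathcal X=\{x\in\Sigma_u:r\alpha\le\|x\|_2\le R\alpha\}.
$$
The case $t=0$ is ordinary sparsity. Define
$$
d=t+u\log\frac{eN}{u},\qquad D_p=d+s\log\big(R\min\{p,m/s\}\big),\qquad D=D_\infty,
$$
$$
\Theta_p=\min\Big\{\frac Dm+\frac1p\Big(\frac{pD_p}m\Big)^{1/4}+\frac{e^{-\pi^2r^2}}p,\ \frac1{\sqrt{\min\{p,\log(m/d)\}}}\Big\}.
$$
In particular, $\Theta_\infty=\min\{D/m,\ (\log(m/d))^{-1/2}\}$. For a sufficiently large absolute constant $C_0$, we assume throughout that
$$
6\le u\le N/2,\qquad t\le N/2,\qquad 1\le r\le R/2,\qquad C_0\le d\le m/C_0. \tag{H}
$$
The upper bounds also need
$$
\theta^2\,t\log(eN/u)\le d. \tag{W}
$$
Condition (W) holds for every $\theta$ if $t\le u$, and for every $t$ if $\theta^2\le1/\log(eN/u)$.

**Definition II.1.** Let $\epsilon_p^*=\sup_{x\in\mathcal X}\|n(x)\|_p$, the smallest radius for which every signal in $\mathcal X$ is feasible for its own measurements. For $\epsilon\ge\epsilon_p^*$, the *uniform error* $E_p(\epsilon)$ is the supremum of $\|\hat x-x\|_2$ over $x\in\mathcal X$ and solutions $\hat x$ of (1) with $y=Q_\alpha[\Phi x]$.

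We also use the explicit radii $\bar\epsilon_\infty=\alpha/2$ and, for a suitable absolute constant $C_1$,
$$
\bar\epsilon_p=\frac\alpha2\min\Big\{m,\ \frac m{p+1}+C_1\Big(\sqrt{\frac{mD_p}p}+D+\frac mp e^{-2\pi^2r^2}\Big)\Big\}^{1/p}.
$$

**Theorem II.2.** *Assume (H) and fix $p\in[2,\infty]$.*

*(i) If (W) holds, then with probability at least $1-Ce^{-d}$ we have $\epsilon_p^*\le\bar\epsilon_p$, and $E_p(\epsilon)\le C\alpha\Theta_p$ for all $\epsilon\in[\epsilon_p^*,\bar\epsilon_p]$.*

*(ii) For each $\theta\in(0,1]$, with probability at least $0.9$ we have $E_p(\epsilon)\ge c\alpha\Theta_p$ for all $\epsilon\ge\epsilon_p^*$.*

**Theorem II.3.** *Assume (H). With probability at least $0.9$ there are $x,x'\in\mathcal X$ such that $Q_\alpha[\Phi x]=Q_\alpha[\Phi x']$ and $\|x-x'\|_2\ge c\alpha\Theta_\infty$. On this event every decoder has error at least $c\alpha\Theta_\infty/2$ on $\mathcal X$.*

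**Theorem II.4.** *Assume (H) and (W), and take $p=\infty$, $\epsilon=\alpha/2$. With probability at least $1-Ce^{-d}$, every $x\in\mathbb R^N$ with $\alpha\le\|x\|_2\le R\alpha$ and every corresponding solution $\hat x$ satisfy*
$$
\|\hat x-x\|_2\le C\alpha\Theta_\infty+C\,\frac{\sigma_u(x)}{\sqrt u},\qquad \sigma_u(x):=\min_{z\in\Sigma_u}\|x-z\|_{\omega,1}.
$$

**Remark II.5.** Under (H) and (W), the formula has the following consequences.

1. Each finite $p$ has an error floor of order $\alpha e^{-\pi^2r^2}/p$. Above the floor, the error decays as $m^{-1/4}$ for fixed $p$ and large $m$.
2. For $p=\infty$ there is no floor. Prior support information reduces $d$, but it does not reduce the term $s\log(Rm/s)$.
3. If $D/m\le(\log(m/d))^{-1/2}$, then $\omega$-BPDQ$_p$ is within a constant factor of the best decoder exactly when $p$ is at least of order $m/D$. Necessity follows from (2) below.
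4. If $\log R\ge(m/s)(\log(m/d))^{-1/2}$, no decoder improves the bound $O(\alpha)$ by more than a factor of order $\sqrt{\log(m/d)}$.

By scaling, we take $\alpha=1$ from now on. For finite $p$ put
$$
\nu(v)=\{v\}-\tfrac12,\qquad\phi(v)=|2v|^p,\qquad\psi_p(v)=\phi(\nu(v))=(1-2\|v\|_{\mathbb T})^p .
$$
The function $\psi_p$ is even, $1$-periodic and $2p$-Lipschitz, and $\|\psi_p\|_1=1/(p+1)$. With $y=Q_1[\Phi x]$, define
$$
\Psi_p(x)=\sum_i\psi_p(\langle a_i,x\rangle)=2^p\|n(x)\|_p^p,\qquad F_x(z)=\sum_i\phi(\langle a_i,z\rangle-y_i).
$$
The constraint in (1) is $F_x(z)\le(2\epsilon)^p$.

If $pD_p\le m$, then $p\le m/s$ and $D=D_p+s\log(m/(sp))\le D_p+\sqrt{sm/p}$. Hence
$$
pD_p\le m\quad\Longrightarrow\quad D\le2\sqrt{mD_p/p}. \tag{2}
$$

### B. Upper bounds

Before proving the theorems, we record how a periodic function interacts with a Gaussian variable.

**Lemma II.6.** *Let $\rho\ge1$ and let $f$ be bounded and $1$-periodic. The density of $\{\rho g\}$ lies in $[\frac12,\frac32]$. Moreover:*

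*(a) $|\mathbb E\,gf(\rho g)|\le C\|f\|_1e^{-\pi^2\rho^2}$.*

*(b) $\mathbb E|f(\rho g)|e^{g^2/4}\le C\|f\|_1$, and $\mathbb E|f(\rho g)|\mathbf 1_{\{\pm g\ge1\}}\ge c\|f\|_1$ for either sign.*

*(c) $1+e^{-2\pi^2\rho^2}\le(p+1)\,\mathbb E\psi_p(\rho g)\le1+3e^{-2\pi^2\rho^2}$ for $2\le p<\infty$.*

*Proof.* By Poisson summation, the density of $\{\rho g\}$ is $1+2\sum_{j\ge1}e^{-2\pi^2j^2\rho^2}\cos2\pi jv$, and
$$
\mathbb E\,gf(\rho g)=\int_0^1f(v)\sum_{j\ge1}4\pi j\rho\,e^{-2\pi^2j^2\rho^2}\sin(2\pi jv)\,dv .
$$
This gives the density bounds and (a). The integral of $|f(\rho v)|$ over any interval of length one lies between $\|f\|_1/2$ and $2\|f\|_1$, which gives (b).

For (c), every Fourier coefficient of $(p+1)\psi_p$ has modulus at most one. The coefficient at frequency one is $-\int_0^1(p+1)v^p\cos(\pi v)\,dv$. It increases with $p$ and equals $6/\pi^2>0.6$ at $p=2$. Insert these facts into the density formula. $\square$

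Assume (W) in the rest of this subsection, and let
$$
K=\{h:\|h\|_2\le1,\ \|h_{\widetilde T^c}\|_1\le\theta\sqrt t+4\sqrt u\}.
$$
Split the Gaussian coordinates outside $\widetilde T$ at the level $b=\sqrt{2\log(eN/u)}$. Since $N\,\mathbb E(|g|-b)_+^2\le u$,
$$
w(K)\le\sqrt t+b(\theta\sqrt t+4\sqrt u)+\sqrt u\le C\sqrt d .
$$

Suppose that $x$ is feasible and $h=\hat x-x\ne0$. Let $S$ consist of $\widetilde T$ and the indices of the $u$ largest other entries of $x$. Minimality gives $\|h_{S^c}\|_1\le\|h_S\|_{\omega,1}+2\sigma_u(x)$. Therefore
$$
\|h\|_2\ge\sigma_u(x)/\sqrt u\quad\Longrightarrow\quad h/\|h\|_2\in K. \tag{3}
$$

Besides the inequalities of Chernoff and Bernstein, we use three standard facts [13], [17].

* **(T1)** If $G$ is a standard Gaussian matrix with $k$ rows and $H$ lies in the unit ball, then $\sup_{h\in H}\|Gh\|_2\le\sqrt k+w(H)+z$ with probability at least $1-e^{-z^2/2}$.
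* **(T2)** Let a process be indexed by a subset of an $s$-dimensional ball of radius $\delta$, with increments of subgaussian norm at most $L\|v-v'\|_2$. Its oscillation is at most $CL\delta(\sqrt s+z)$ with probability at least $1-2e^{-z^2}$.
* **(T3)** Let $b_1,\dots,b_k$ be i.i.d. vectors and $v>0$, with $\mathbb P(\langle b_1,h\rangle\ge2v)\ge q$ for all $h\in H$. Let $W=\mathbb E\sup_{h\in H}|\sum_i\varepsilon_i\langle b_i,h\rangle|$, with independent random signs $\varepsilon_i$. With probability at least $1-e^{-2z^2}$, every $h\in H$ satisfies $\langle b_i,h\rangle\ge v$ for at least $qk-2W/v-z\sqrt k$ indices.

Fact (T3) follows by applying symmetrization, contraction and bounded differences to the ramp that rises from $0$ at $v$ to $1$ at $2v$. By (T1), with probability at least $1-e^{-d}$,
$$
\sup_{h\in K}\|\Phi h\|_2\le2\sqrt m . \tag{4}
$$

**Lemma II.7.** *Let $b=\min\{p,\log(m/d)\}$. With probability at least $1-e^{-d}$, all unit vectors $h\in K$ satisfy $\|\Phi h\|_p\ge c\,m^{1/p}\sqrt b$.*

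*Proof.* Apply (T3) with $v=\sqrt b/4$ and $z=\sqrt d$. Here $q=\mathbb P(g\ge2v)\ge ce^{-b/4}\ge c(d/m)^{1/4}$. So at least $qm-C\sqrt{md}\ge qm/2$ entries of $\Phi h$ are at least $v$. Finally, $(q/2)^{1/p}\ge c$. $\square$

Let $\mathcal X'$ be defined as $\mathcal X$ with $2u$ in place of $u$, and put $\delta=(s/m)^6$. Choosing a $\delta$-net for each support gives a set $\mathcal N\subset\mathcal X'$ with
$$
\mathcal X'\subset\mathcal N+\delta K,\qquad\log|\mathcal N|\le2u\log(eN/u)+2s\log(3R/\delta)\le CD. \tag{5}
$$

**Lemma II.8.** *With probability at least $1-Ce^{-D}$, the following holds for all $\zeta\ge0$, $x\in\mathcal X'+\zeta K$, $\tau\in[C_2(D/m+\zeta),1]$ and unit vectors $h\in K$:*
$$
\#\{i:\{\langle a_i,x\rangle\}>1-\tau,\ \langle a_i,h\rangle\ge\tfrac12\}\ge c_2\tau m .
$$

*Proof.* Fix $x_0\in\mathcal N$ and a power of two $\tau'\in[C_2D/(4m),\frac12]$. Let $I$ be the set of $i$ with $\{\langle a_i,x_0\rangle\}\in[1-\tau',1-\tau'/2]$. Except with probability $Ce^{-c\tau'm}$, we have $\tau'm/8\le|I|\le2\tau'm$.

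Put $e=x_0/\|x_0\|_2$. Given $I$, the rows in $I$ are independent copies of $\tilde ge+g^\perp$, where $g^\perp$ is standard Gaussian in $e^\perp$ and independent of $\tilde g$. By Lemma II.6(b), $\mathbb P(\pm\tilde g\ge1)\ge c$ and $\mathbb E e^{\tilde g^2/4}\le C$.

The components of a unit vector $h$ along $e$ and $e^\perp$ have lengths summing to at least one. Hence $\mathbb P(\langle\tilde ge+g^\perp,h\rangle\ge1)\ge c$. In (T3) we also have $W\le C\sqrt{|I|d}$. Apply (T3), (T1) and a Chernoff bound for $\sum\tilde g_i^2$. Except with probability $Ce^{-c\tau'm}$, all unit $h\in K$ and all $h'\in K$ satisfy
$$
\#\{i\in I:\langle a_i,h\rangle\ge\tfrac12\}\ge c\tau'm,\qquad\sum_{i\in I}\langle a_i,h'\rangle^2\le C\tau'm. \tag{6}
$$
For large $C_2$, (5) permits a union bound over $x_0$ and $\tau'$.

Given $x$ and $\tau$, choose $\tau'\in(\tau/4,\tau/2]$ and $x_0$ with $x-x_0\in(\zeta+\delta)K$. By the second inequality in (6), at most $C\tau'm/C_2^2$ indices in $I$ have $|\langle a_i,x-x_0\rangle|\ge\tau'/2$. All other indices in $I$ have $\{\langle a_i,x\rangle\}>1-\tau$. The first inequality in (6) finishes the proof. $\square$

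**Lemma II.9.** *Let $2\le p\le m/D$ and $\kappa=\sqrt{pD_p/m}+e^{-2\pi^2r^2}$. With probability at least $1-Ce^{-d}$, every $x\in\mathcal X$ has the following properties.*

*(a) $|\Psi_p(x)-\frac m{p+1}|\le C\kappa m/p$.*

*(b) There is $J\subset[m]$ with $|J^c|\le CD$ such that, for all $h\in K$,*
$$
\Big|\sum_{i\in J}\phi'(\nu(\langle a_i,x\rangle))\,\langle a_i,h\rangle\Big|\le Cm\sqrt\kappa .
$$

*Proof.* (a) Take a $p^{-2}$-net of $\mathcal X$, support by support. Its size is at most $e^{CD_p}$. At all net points, Bernstein's inequality gives $|\Psi_p-\mathbb E\Psi_p|\le C\sqrt{mD_p/p}$.

The increments of $\Psi_p-\mathbb E\Psi_p$ have subgaussian norm at most $Cp\sqrt m\|x-x'\|_2$. By (T2) and a union bound, its oscillation on each ball of the net is at most $Cp^{-1}\sqrt{mD_p}$. Lemma II.6(c) controls the mean.

(b) Fix $x_0\in\mathcal N$ and put $e=x_0/\|x_0\|_2$. Define
$$
G=\{i:\|\langle a_i,x_0\rangle\|_{\mathbb T}\ge\sqrt\delta\},\qquad\xi_i=\phi'(\nu(\langle a_i,x_0\rangle))\mathbf 1_G(i).
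$$
Each $\xi_i$ is a periodic function of $\langle a_i,x_0\rangle$ that is bounded by $2p$ and has $L_1$ norm at most $2$. Also $\xi_i^2\le4p^2\psi_p(\langle a_i,x_0\rangle)$. Lemma II.6 gives
$$
|\mathbb E\,\xi_i\langle a_i,e\rangle|\le Ce^{-\pi^2r^2},\qquad\mathbb E|\xi_i\langle a_i,e\rangle|^k\le C\,k!\,(2p)^{k-1}\quad(k\ge2).
$$
Since $\mathbb E|G^c|\le3s$ and $pD\le m$, the inequalities of Chernoff and Bernstein give, simultaneously on $\mathcal N$,
$$
|G^c|\le CD,\qquad\|\xi\|_2^2\le Cpm,\qquad\Big|\sum_i\xi_i\langle a_i,e\rangle\Big|\le C\sqrt{pmD}+Cme^{-\pi^2r^2}.
$$
Given $\Phi e$, the component of $\sum_i\xi_ia_i$ in $e^\perp$ is $\|\xi\|_2$ times a standard Gaussian vector. Gaussian concentration, (5) and (2) now give, simultaneously on $\mathcal N$,
$$
\sup_{h\in K}|\langle\xi,\Phi h\rangle|\le C\sqrt{pmD}+Cme^{-\pi^2r^2}\le Cm\sqrt\kappa .
$$

For $x\in x_0+\delta K$, let $B=\{i:|\langle a_i,x-x_0\rangle|\ge\sqrt\delta\}$ and $J=G\setminus B$. By (4), $|B|\le4m\delta\le4s$. For $i\in J$, the two measurements lie in the same bin, on which $|\phi''|\le4p^2$. So the coefficient vector in (b) differs from $\xi$ by at most $8p^2\sqrt{\delta m}$ in $\ell_2$. By (4), this changes the sum by at most $16p^2m\sqrt\delta\le16s\le Cm\sqrt\kappa$. $\square$

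*Proof of Theorem II.2(i).* We first check that $\epsilon_p^*\le\bar\epsilon_p$. This is trivial for $p=\infty$, and it follows from Lemma II.9(a) for $p\le m/D$. If $p>m/D\ge2$, then $\Psi_p\le\Psi_{m/D}\le CD$. If $m<2D$, then $\Psi_p\le m\le2D$.

Let $x\in\mathcal X$ and $\hat x\ne x$. By (3), $h=(\hat x-x)/\|\hat x-x\|_2$ lies in $K$. Since $\|\Phi(\hat x-x)\|_p\le2\epsilon\le m^{1/p}$, Lemma II.7 gives
$$
\|\hat x-x\|_2\le C/\sqrt{\min\{p,\log(m/d)\}}. \tag{7}
$$
It remains to prove the bound by the first entry of $\Theta_p$. By convexity, if $x+\lambda h$ is infeasible, then $\|\hat x-x\|_2<\lambda$. Let $C_3$ be a large constant.

Suppose first that $p\le m/(C_3D)$. We have $\phi''\ge p^2$ on $[\frac12-\frac1{4p},\infty)$. Apply Lemma II.8 with $\tau=1/(4p)$. At least $c_2m/(4p)-CD\ge cm/p$ of the indices it supplies lie in $J$. For each of them, the corresponding term of $F_x(x+\lambda h)$ exceeds its tangent at $\lambda=0$ by at least $p^2\lambda^2/8$.

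Bound the other terms in $J$ below by their tangents, and discard those outside $J$. Lemma II.9 and (2) give
$$
F_x(x+\lambda h)\ge\frac m{p+1}+\frac mp\Big(c(p\lambda)^2-Cp\lambda\sqrt\kappa-C\kappa\Big).
$$
By (2), we also have $(2\epsilon)^p\le\frac m{p+1}+C\kappa m/p$. Thus $x+\lambda h$ is infeasible when $p\lambda$ is a large constant multiple of $\sqrt\kappa$. The error is at most $C\sqrt\kappa/p$, as required.

Now suppose that $p>m/(C_3D)$. For finite $p$ we have $(2\epsilon)^p\le C_4D$. Take $\tau=C_5D/m$, with $C_5\ge C_2$ and $c_2C_5>C_4$. If $\tau>1$, then (7) already gives the bound $CD/m$. Otherwise Lemma II.8 supplies more than $C_4D$ indices with $\langle a_i,x+2\tau h\rangle-y_i>\frac12$. So $x+2\tau h$ is infeasible, both for finite $p$ and for $p=\infty$. $\square$

*Proof of Theorem II.4.* Take $r=1$ and $\zeta=\sigma_u(x)/\sqrt u$. We may assume $\|\hat x-x\|_2>\zeta$, so that (3) and (7) apply. By (7), we may also assume that $\tau:=C_2(D/m+2\zeta)\le1$ and $\zeta<1$.

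Let $x'$ retain the entries of $x$ on $\widetilde T$ and its $2u$ largest other entries. The remaining entries are at most $\sigma_u(x)/u$ in modulus and have $\ell_1$ norm at most $\sigma_u(x)$. Hence $x-x'\in\zeta K$. Rescaling $x'$ to have norm $\|x\|_2$ shows that $x\in\mathcal X'+2\zeta K$. As in the last proof, Lemma II.8 gives $\|\hat x-x\|_2<2\tau$. Combine this with (7). $\square$

### C. The lower bound for every decoder

Condition (W) is no longer assumed. We use (4) only for vectors in $\Sigma_u$, and for these it follows by taking $\theta=0$ in $K$.

Choose disjoint sets $T_1,T_2\subset\widetilde T$ of size $\lfloor t/2\rfloor$, and put $u'=\lfloor u/3\rfloor\ge2$. In $\widetilde T^c$ choose $2u'$ disjoint blocks of size $M=\lfloor(N-t)/(2u')\rfloor$. By (H), $u'\log(eM)\ge cu\log(eN/u)$. Define two classes.

* $\Sigma^{(1)}$ consists of the vectors supported on $T_1$ and the first $u'$ blocks, with at most one nonzero entry per block.
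* $\Sigma^{(2)}$ consists of the vectors supported on $T_2$ and the other blocks, with at most two nonzero entries per block.

They use disjoint columns of $\Phi$, and $\Sigma^{(1)}+\Sigma^{(2)}\subset\Sigma_u$.

**Lemma II.10.** *There is an absolute constant $c_3\in(0,1)$ with the following property. Let $\rho\ge1$, $0<\tau\le1$ and $|\beta|\le1$. Let $f_1,\dots,f_m:\mathbb R\to[0,1]$ be even and $1$-periodic, with $\|f_i\|_1\le\frac13$ and $\sum_i\|f_i\|_1^2\le m\tau^2$. Suppose that*
$$
m\beta^2\tau\le c_3\big(d+s\log(\rho/\tau)\big). \tag{8}
$$
*Let $\mathbb P_*$ be the probability measure on $\mathbb R^m$ whose density $L$ with respect to $\mathcal N(0,\rho^2I)$ is proportional to $\prod_i(1+\beta f_i(v_i))$. If $\mathbb P_*(A)\ge0.999$, then with probability at least $0.99$ there is $x\in\Sigma^{(1)}$ with $\|x\|_2=\rho$ and $\Phi x\in A$.*

*Proof.* We begin with a covariance estimate. Let $\|x\|_2=\|x'\|_2=\rho$, and put
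$$
\gamma=|\langle x,x'\rangle|/\rho^2,\qquad\varsigma=\sqrt{1-\gamma^2},\qquad\Lambda=2\pi^2\rho^2 .
$$
Let $V_i$ be the covariance of $f_i(\langle a_i,x\rangle)$ and $f_i(\langle a_i,x'\rangle)$. For $\gamma<1$, Fourier expansion and evenness give
$$
|V_i|\le4\|f_i\|_1^2\sum_{j,k\ge1}e^{-\Lambda(j^2+k^2)}\big(\cosh(2\Lambda\gamma jk)-1\big).
$$
If $\gamma\le\frac12$, the last factor is at most $4\gamma^2e^{\Lambda jk}$, so the sum is at most $C\gamma^2/\rho$. If $\gamma>\frac12$, use
$$
j^2+k^2-2\gamma jk\ge(1-\gamma)j^2+(j-k)^2/2
$$
to bound the sum by $C/(\rho\sqrt{1-\gamma})$. In both cases $|V_i|\le C\|f_i\|_1^2\gamma^2/(\rho\varsigma)$.

We also always have $|V_i|\le\frac32\|f_i\|_1$ and $\mathbb E(1+\beta f_i(\rho g))\ge\frac12$. Since the rows are independent,
$$
\mathbb E\,L(\Phi x)L(\Phi x')\le\exp(Cm\beta^2\tau\,U),\qquad U=\min\Big\{1,\frac{\tau\gamma^2}{\rho\varsigma}\Big\}. \tag{9}
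$$

Next we choose a law for $x$ under which the right side of (9) has mean at most $1.001$ for independent $x,x'$. Put $\ell=\log(e\rho/\tau)$. The right side of (8) is at most $2c_3\max\{s\ell,\ u\log(eN/u)\}$, so there are two cases.

*Case 1: $s\ell\ge u\log(eN/u)$.* Take $x$ uniform on the sphere of radius $\rho$ in a coordinate subspace of $\Sigma^{(1)}$ of dimension $k=\lfloor t/2\rfloor+u'$. Here $k-1\ge cs$. The density of $\varsigma$ is proportional to $z^{k-2}/\sqrt{1-z^2}$, so $\mathbb P(\varsigma\le z)\le z^{k-1}$.

We claim that $\ell U\le4\log(1/\varsigma)$. If $\varsigma\ge\frac12$, then $\ell\tau/\rho\le1$ gives $\ell U\le2(1-\varsigma^2)\le4\log(1/\varsigma)$. If $\varsigma<\frac12$, put $b=\tau/(\rho\varsigma)$. Then
$$
\ell U\le\min\{1,b\}\log(e/b)+\log(1/\varsigma)\le1+\log(1/\varsigma)\le4\log(1/\varsigma).
$$
Consequently the mean of (9) is at most $\mathbb E\,\varsigma^{-Cc_3(k-1)}\le(1-Cc_3)^{-1}$.

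*Case 2: $s\ell<u\log(eN/u)$.* In each of the first $u'$ blocks, independently, place one entry $\pm\rho/\sqrt{u'}$ with uniform position and sign. Then $\gamma=|Y|/u'$, where $Y$ is a sum of $u'$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/M$. Each has moment generating function
$$
1+(\cosh z-1)/M\le\exp\big(2z^2/\log(eM)\big).
$$
Indeed, for $|z|\ge\frac12\log(eM)$ the left side is at most $e^{|z|}$, and otherwise one uses $\cosh z-1\le z^2e^{|z|}/2$. It follows that $\mathbb E\exp(bY^2\log(eM)/u')\le(1-8b)^{-1/2}$ for $0\le b<\frac18$. Since $U\le2\gamma^2$, the mean of (9) is at most $(1-Cc_3)^{-1/2}$.

For small $c_3$, both bounds are at most $1.001$. Let $Z=\mathbb E_x[L(\Phi x)\mathbf 1_A(\Phi x)]$. Then $\mathbb EZ=\mathbb P_*(A)\ge0.999$ and $\mathbb EZ^2\le1.001$. Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge0.99$. $\square$

Since $D\le d+s\log(R/(2\tau))+2m\tau$, there is an absolute constant $c_4>0$ such that
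$$
\rho=R/2\ \text{ and }\ \tau\le\min\{1,c_4D/m\}\quad\Longrightarrow\quad\text{(8) holds.} \tag{10}
$$

We also need a direction in which no measurement changes quickly.

**Lemma II.11.** *With probability at least $0.98$ there is a unit vector $v\in\Sigma^{(2)}$ with $\|\Phi v\|_\infty\le8\sqrt{\log(m/d)}$ and $\|\Phi v\|_2\le2\sqrt m$.*

*Proof.* The Gilbert–Varshamov bound gives a set $\mathcal V$ of at least $e^{cd}$ unit vectors whose pairwise differences lie in $\Sigma^{(2)}$ and have norm at least $\frac12$. If $t\ge d/2$, use normalized sign vectors on $T_2$. Otherwise use one signed entry in each of the last $u'$ blocks.

Let $b=4\sqrt{\log(m/d)}$, and round $\Phi v/b$ to the nearest integer vector for each $v\in\mathcal V$. The expected $\ell_1$ norm of the result is at most $me^{-b^2/8}=d^2/m$. So with probability at least $0.99$, half of these integer vectors have $\ell_1$ norm at most $k=200d^2/m$.

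There are at most $(3em/k)^k$ such integer vectors, and this is less than $|\mathcal V|/2$ when $C_0$ is large. Two elements of $\mathcal V$ therefore have the same rounding. Normalize their difference and apply (4). $\square$

*Proof of Theorem II.3.* Condition on the columns used by $\Sigma^{(2)}$, and take $v$ from Lemma II.11. Let $\lambda=c\Theta_\infty$ with $c$ small, and set
$$
f_i(z)=\mathbf 1\{\|z\|_{\mathbb T}\le\lambda|\langle a_i,v\rangle|\}.
$$
Then $\|f_i\|_1\le\frac13$ and $\sum_i\|f_i\|_1^2\le16m\lambda^2$. By (10), Lemma II.10 applies with $\rho=R/2$, $\tau=4\lambda$ and $\beta=-1$.

Under $\mathbb P_*$, every $f_i$ vanishes almost surely. We obtain $x\in\Sigma^{(1)}$ of norm $R/2$ with
$$
\|\langle a_i,x\rangle\|_{\mathbb T}>\lambda|\langle a_i,v\rangle|\quad\text{for all }i .
$$
Thus $x$ and $x+\lambda v$ have the same quantized measurements. Their norms are $R/2$ and $\sqrt{R^2/4+\lambda^2}$, so both lie in $\mathcal X$. $\square$

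**Remark II.12.** A lower bound on the signal norm is necessary. The vectors $\lambda v$ with $0<\lambda<\alpha/\|\Phi v\|_\infty$ all have the same quantized measurements. By Lemma II.11, if arbitrarily small signals are allowed, every decoder has error at least $c\alpha/\sqrt{\log(m/d)}$ with probability at least $0.98$.

### D. Lower bounds for finite $p$

The radius must accommodate the signal with the largest distortion. This leaves slack for a typical signal, which (1) then shrinks.

**Proposition II.13.** *Let $2\le p\le m/d$, $D'=\min\{D_p,m/p\}$ and $\kappa'=\sqrt{pD'/m}+e^{-2\pi^2r^2}$. With probability at least $0.9$, we have $E_p(\epsilon)\ge c\sqrt{\kappa'}/p$ for all $\epsilon\ge\epsilon_p^*$.*

*Proof.* Apply Lemma II.10 with $f_i=\psi_p$, $\rho=R$, $\tau=1/(p+1)$ and $\beta=\sqrt{c_3pD'/m}$. The density bound in Lemma II.6 gives
$$
\operatorname{Var}\psi_p(Rg)\ge\frac12\Big(\frac1{2p+1}-\frac1{(p+1)^2}\Big)\ge\frac cp .
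$$
So under $\mathbb P_*$, each $\psi_p(v_i)$ has mean at least $\frac1{p+1}+c\beta/p$ and variance at most $C/p$. Since $D'\ge d\ge C_0$, Chebyshev's inequality and Lemma II.10 give, with probability at least $0.99$,
$$
(2\epsilon_p^*)^p\ge\frac m{p+1}+c\sqrt{mD'/p}. \tag{11}
$$
Next apply Chebyshev's inequality and Lemma II.6(c) to the signal $re_1$, where $e_1$ is the first coordinate vector. With probability at least $0.99$,
$$
(2\epsilon_p^*)^p\ge\frac m{p+1}\big(1+e^{-2\pi^2r^2}\big)-C\sqrt{m/p}. \tag{12}
$$

Now take $x=2re_1\in\mathcal X$ and $z=(2r-\lambda)e_1$, with $0<\lambda\le1/p$. Then $F_x(z)$ is a sum of $m$ independent copies of $X=\phi(\nu-\lambda g)$, where $\nu=\nu(2rg)$. For $0\le q\le2p$ we have
$$
(2|\nu|+2\lambda|g|)^q\le\max\{2|\nu|,\tfrac12\}^qe^{8|g|}.
$$
Lemma II.6(b) therefore gives
$$
\mathbb E\,(1+g^2)(2|\nu|+2\lambda|g|)^q\le C/(q+1).
$$
With $q=2p$, this shows $\mathbb EX^2\le C/p$. With $q=p-2$, it bounds the mean of the second-order Taylor remainder of $X$ by $Cp\lambda^2$. Parts (c) and (a) of Lemma II.6 bound the constant and linear terms. Hence, with probability at least $0.99$,
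$$
F_x(z)\le\frac m{p+1}\big(1+3e^{-8\pi^2r^2}\big)+Cm\lambda\sqrt{\kappa'}+Cmp\lambda^2+C\sqrt{m/p}.
$$

Take $\lambda=c\sqrt{\kappa'}/p$ with $c$ small. Because $D'\ge C_0$, the last bound is below the average of the right sides of (11) and (12). So $z$ is feasible. Every solution then satisfies $\omega_1|\hat x_1|\le\|z\|_{\omega,1}=\omega_1(2r-\lambda)$, and $\|\hat x-x\|_2\ge\lambda$. $\square$

The remaining regime has small $p$ and very large $R$.

**Proposition II.14.** *There is an absolute constant $c_5>0$ with the following property. Let $2\le p\le\log(m/d)$ and $\lambda=c_5\min\{D/m,p^{-1/2}\}$, and suppose that $p\lambda\ge5$. With probability at least $0.9$, we have $E_p(\epsilon)\ge\lambda/\sqrt2$ for all $\epsilon\ge\epsilon_p^*$.*

*Proof.* Let $S$ consist of $T_2$ and one index from each of the last $u'$ blocks. Put $v=\omega_S/\|\omega_S\|_2$ and $g_i=\langle a_i,v\rangle$, and let $B=\{i:\lambda|g_i|>\frac16\}$. By the Cauchy–Schwarz inequality, for small $c_5$,
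$$
\mathbb E\,e^{2p\lambda|g|}\mathbf 1_{\{\lambda|g|>1/6\}}\le2\exp\Big(4p^2\lambda^2-\frac1{144\lambda^2}\Big)\le\frac1{400(p+1)} .
$$
So with probability at least $0.98$,
$$
\sum_ig_i^2\le4m,\qquad\sum_{i\in B}(1+2\lambda|g_i|)^p\le\frac m{4(p+1)}. \tag{13}
$$

Condition on such $g_i$. Let $b_i=\min\{\lambda(1+|g_i|),\frac16\}\ge\lambda$ and $f_i(z)=\mathbf 1\{\|z\|_{\mathbb T}\le b_i\}$. By (10), Lemma II.10 applies with $\rho=R/2$, $\tau=6\lambda$ and $\beta=-1$. Under $\mathbb P_*$, each coordinate has $\psi_p$-mean at most
$$
3(1-2\lambda)^{p+1}/(p+1)\le3e^{-10}/(p+1).
$$
By Markov's inequality and Lemma II.10, with probability at least $0.99$ there is $z\in\Sigma^{(1)}$ of norm $R/2$ such that
$$
\Psi_p(z)\le\frac m{4(p+1)},\qquad\|\langle a_i,z\rangle\|_{\mathbb T}>b_i\ \text{ for all }i .
$$

Take the signal $x=z+\lambda v\in\mathcal X$. For $i\notin B$, the measurements of $x$ and $z$ lie in the same bin. By (13), $F_x(z)\le m/(2(p+1))$. Since $m/p\ge C_0$, (12) shows that $z$ is feasible.

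Let $w_j=\omega_j\operatorname{sign}x_j$. Then $\|w\|_2\le\sqrt2\|\omega_S\|_2$, and every solution satisfies
$$
\langle w,x-\hat x\rangle\ge\|x\|_{\omega,1}-\|\hat x\|_{\omega,1}\ge\|x\|_{\omega,1}-\|z\|_{\omega,1}=\lambda\|\omega_S\|_2 .
$$
The claim follows from the Cauchy–Schwarz inequality. $\square$

*Proof of Theorem II.2(ii).* If $pD_p\le m$, then (2) gives $\Theta_p\le C\sqrt{\kappa'}/p$, and Proposition II.13 applies.

If $pD_p>m$, each of the three summands in $\Theta_p$ is at most $D/m$. For $p\ge\log(m/d)$ this gives $\Theta_p\le3\Theta_\infty$, and Theorem II.3 applies. For $p<\log(m/d)$ it gives $\Theta_p\le3\lambda/c_5$, with $\lambda$ as in Proposition II.14. That proposition applies if $p\lambda\ge5$. Otherwise $\Theta_p\le C/p$, and Proposition II.13 applies with $\kappa'\ge1$. $\square$

## III. A Matrix with Dependent Rows

Theorem II.3 shows that the term $s\log(Rm/s)$ is unavoidable for independent Gaussian rows. In this section we remove it when $R=2r$, by repeating rows with slightly different gains. For a signal of roughly known norm, the gains act as evenly spaced offsets, as on a vernier scale. The quantizer is unchanged.

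Let $m_0=\lceil C_6d\rceil$ for a large absolute constant $C_6$, and let $L=\lfloor m/m_0\rfloor$. We take $C_0$ so large that $L\ge16$. Let $b_1,\dots,b_{m_0}$ be independent standard Gaussian vectors. The rows of $\Phi$ are
$$
\Big(1+\frac l{Lr}\Big)b_j,\qquad0\le l<L,\quad1\le j\le m_0,
$$
and any remaining rows are copies of $b_1$. All gains lie in $[1,2]$.

**Theorem III.1.** *Assume (H), (W) and $R=2r$. For this matrix, with probability at least $1-e^{-d}$,*
$$
E_\infty(\alpha/2)\le C\alpha\,d/m .
$$

*Proof.* Again take $\alpha=1$. Let $\chi_1(z)=(1-||z|-3|)_+$, and let $\chi_2$ be the ramp from $0$ at $\frac12$ to $1$ at $1$. For unit vectors $e,h\in K$, consider
$$
\frac1{m_0}\sum_j\min\{\chi_1(\langle b_j,e\rangle),\ \chi_2(\langle b_j,h\rangle)\}.
$$
Decomposing $h$ along $e$ and $e^\perp$ shows that the mean is at least an absolute constant $c>0$. Write $\min\{a,b\}=(a+b-|a-b|)/2$. Symmetrization and contraction then bound the expected uniform deviation from the mean by $C\sqrt{d/m_0}$. By bounded differences, for large $C_6$ the average is positive for all $e,h$ with probability at least $1-e^{-d}$.

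Let $x\in\mathcal X$ and $\hat x\ne x$. Take $e=x/\|x\|_2$ and $h=(\hat x-x)/\|\hat x-x\|_2$, which lie in $K$. Some $j$ satisfies
$$
2r\le|\langle b_j,x\rangle|\le8r,\qquad\langle b_j,h\rangle\ge\tfrac12 .
$$
The $L$ measurements of $x$ built from $b_j$ form an arithmetic progression. Its step has size between $2/L$ and $8/L$, so its span exceeds one. One of its terms therefore has fractional part at least $1-8/L$.

Moving from $x$ to $x+17h/L$ increases this measurement by more than $8/L$, which violates the constraint. By convexity, $\|\hat x-x\|_2<17/L\le Cd/m$. $\square$

The bound in Theorem III.1 does not depend on $r$. By Theorem II.3, independent Gaussian rows with any decoder give an error of order at least $\alpha/\sqrt{\log(m/d)}$ on the same class once $r$ is large enough.

## References

[1] X. Liu and Y. Liang, "Reconstruction with prior support information and non-Gaussian constraints," arXiv:2410.18116, 2024.

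[2] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] M. P. Friedlander, H. Mansour, R. Saab and Ö. Yılmaz, "Recovering compressively sampled signals using partial support information," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] L. Jacques, D. K. Hammond and M. J. Fadili, "Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] S. Dirksen, G. Lecué and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073, 2015.

[6] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: Random polytopes and coverage processes," *Found. Comput. Math.*, vol. 16, 2016.

[7] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," arXiv:2108.07630, 2021.

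[8] A. Moshtaghpour, L. Jacques, V. Cambareri, K. Degraux and C. De Vleeschouwer, "Consistent basis pursuit for signal and matrix estimates in quantized compressed sensing," *IEEE Signal Process. Lett.*, vol. 23, 2016.

[9] H. C. Jung, J. Maly, L. Palzer and A. Stollenwerk, "Quantized compressed sensing by rectified linear units," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[10] L. Jacques, "Error decay of (almost) consistent signal estimations from quantized Gaussian random projections," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951, 2024.

[12] P. T. Boufounos, L. Jacques, F. Krahmer and R. Saab, "Quantization and compressive sensing," arXiv:1405.1194, 2014.

[13] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

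[14] A. B. Sripad and D. L. Snyder, "A necessary and sufficient condition for quantization errors to be uniform and white," *IEEE Trans. Acoust. Speech Signal Process.*, vol. 25, 1977.

[15] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[16] B. Aubin, W. Perkins and L. Zdeborová, "Storage capacity in symmetric binary perceptrons," *J. Phys. A*, vol. 52, 2019.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
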